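# A direct proof of the Mangasarian–Shiau error bound for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global error bound of Mangasarian and Shiau for feasible monotone linear complementarity problems, with their constants. We minimize the squared residual over the cube that the bound claims contains a solution, and one chain of inequalities shows that the minimum is zero. The proof uses no polyhedral description of the solution set, no Hoffman bound, and no duality or separation theorem. It also gives a slightly smaller residual function.

*Key words:* Linear complementarity problems, error bounds, least squares, basic solutions.

## 1. Introduction

Let $M$ be a positive semidefinite, not necessarily symmetric, $n\times n$ real matrix and let $q\in R^n$. The monotone linear complementarity problem asks for an $x\in R^n$ with

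$$Mx+q\ge 0,\qquad x\ge 0,\qquad f(x):=x\cdot(Mx+q)=0. \tag{1.1}$$

Write $S$ for the set defined by the two inequalities and $\bar S$ for the solution set. Put

$$s(x):=(-Mx-q,\,-x)_+,\qquad r(x):=(s(x),\,f(x)_+), \tag{1.2}$$

so that $r(x)=0$ exactly when $x\in\bar S$. Assuming $S\neq\emptyset$, Mangasarian and Shiau [11, Theorem 2.7] proved that every $x\in R^n$ lies within $\infty$-norm distance

$$\tau_2\left[\|r(x)\|_2+\big(f(x)+\sigma_\beta\|s(x)\|_\beta\big)^{1/2}\right] \tag{1.3}$$

of $\bar S$, where $\tau_2$ and $\sigma_\beta$ are explicit constants independent of $x$. Our purpose is to prove this statement, Theorem 2.2 below, more simply.

The proof in [11] has three stages. First, $\bar S$ is described by a linear system, following Adler and Gale [1]. Second, a form of Hoffman's bound [7] with an explicit constant is imported from [12] and applied to that system. Such bounds are usually derived by duality; see [2, 14]. Third, the residual of the linear system is compared with (1.2). Later work treats other residuals [10] and more general convex quadratic problems [9, 15], but we know of no simpler derivation of (1.3) with its constants.

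We replace the first two stages by one minimization. Let $y$ minimize the differentiable function $\|r\|_2^2$ over the cube with center $x$ and radius (1.3). The residual $r(y)$ supplies the multipliers by an explicit formula, so no theorem on their existence is needed. Optimality on a cube is checked one coordinate at a time. A single elementary lemma, which reduces the multipliers to a linearly independent support, then gives $r(y)=0$.

Several ingredients are borrowed. The identities (2.1) and the estimates (2.5), which make up the third stage, come from [11, Lemmas 2.1, 2.5 and 2.6] and are rederived here. Lemma 2.1 is the classical reduction to a basic solution, that is, Carathéodory's argument with a cost vector. Reading multipliers off a residual is familiar from least-squares proofs of Farkas' lemma [5] and from penalty proofs of the multiplier rule [13]. Closest in spirit is Ioffe's variational proof of Hoffman's bound for linear systems [8] (see also [6]), which uses Ekeland's principle and nonsmooth calculus. What we add is the observation that a smooth minimization of the complementarity residual itself, over a cube of the right size, proves the whole theorem.

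As for notation, $x\cdot y$ is the scalar product and $x_+$ is the componentwise positive part. The symbol $\|\cdot\|_\beta$ denotes an arbitrary norm on $R^{2n}$ and $\|\cdot\|_{\beta^*}$ its dual norm, so that $x\cdot y\le\|x\|_\beta\|y\|_{\beta^*}$. A vector $\mu$ is *basic* for a matrix $B$ if the rows $B_i$ with $\mu_i\ne0$ are linearly independent. There are finitely many supports, and $B^T$ is injective on the vectors carried by any one independent set of rows. Hence the norm of a basic $\mu$ is at most a constant, depending only on $B$, times the norm of $B^T\mu$.

## 2. Principal results

From now on $M$ is positive semidefinite and $S\ne\emptyset$. These assumptions imply $\bar S\neq\emptyset$ [3]. This classical fact is needed to define the constants in (1.3); for completeness it is proved in Remark 2.6.

Let $G$ be the symmetric positive semidefinite square root of $\frac12(M+M^T)$. Given $\bar x\in\bar S$, put

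$$\bar w:=M\bar x+q,\qquad g:=\nabla f(\bar x)=2G^2\bar x+q=M^T\bar x+\bar w .$$

Since $f(\bar x)=\bar x\cdot\bar w=0$, expansion about $\bar x$ gives, for all $p\in R^n$,

$$f(p)=g\cdot(p-\bar x)+\|G(p-\bar x)\|_2^2,\qquad g\cdot(p-\bar x)=\bar x\cdot(Mp+q)+\bar w\cdot p. \tag{2.1}$$

Define

$$A:=\begin{pmatrix}M\\ I\\ G\\ -g^T\end{pmatrix},\qquad K:=\{(u,v,z,\xi)\in R^n\times R^n\times R^n\times R\mid (u,v,\xi)\ge0\}.$$

The constants of [11, (2.5) and (2.7)] are

$$\tau_2:=\sup\{\|\mu\|_2\mid \mu\in K \text{ basic for } A,\ \|A^T\mu\|_1=1\},\qquad
\sigma_\beta:=\min_{p\in\bar S}\|(p,Mp+q)\|_{\beta^*}. \tag{2.2}$$

The minimum is attained because $\bar S$ is closed and the objective is continuous and coercive. The supremum is finite by the last observation of Section 1, and scaling gives

$$\|\mu\|_2\le\tau_2\|A^T\mu\|_1\quad\text{for every }\mu\in K\text{ basic for }A. \tag{2.3}$$

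The choice of $\bar x$ does not affect $A$ or $\tau_2$. Indeed, for $p\in\bar S$, (2.1) writes $f(p)=0$ as a sum of nonnegative terms, so $Gp=G\bar x$.

We need one lemma.

**Lemma 2.1** (Reduction to a basic vector). *Let $B\in R^{m\times n}$, and let $c,\lambda\in R^m$ satisfy $c_i\lambda_i\ge0$ for all $i$. Then there is a $\mu$, basic for $B$, such that*

(i) *$\mu_i\lambda_i>0$ whenever $\mu_i\neq0$;*

(ii) *$B^T\mu=B^T\lambda$ and $c\cdot\mu\le c\cdot\lambda$.*

**Proof.** Among the vectors satisfying (i) and (ii), of which $\lambda$ is one, choose $\mu$ with the fewest nonzero components. If $\mu$ is not basic, then $B^Td=0$ for some $d\ne0$ whose support lies in that of $\mu$. The numbers $t$ with $\mu_i(\mu_i+td_i)\ge0$ for all $i$ form a closed interval that contains $0$ and is not the whole line. On this interval $\mu+td$ satisfies (i). The affine function $c\cdot(\mu+td)$ is therefore nonnegative there, and so attains its minimum at an endpoint. At that endpoint $\mu+td$ satisfies (i) and (ii) and has smaller support than $\mu$, a contradiction. □

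**Theorem 2.2** (The Mangasarian–Shiau error bound). *Let $M$ be positive semidefinite and $S\ne\emptyset$. For every $x\in R^n$ there is a $y\in\bar S$ with $\|x-y\|_\infty\le\tau_2\,\rho$, where*

$$\rho:=\|r(x)\|_2+\big(f(x)+\sigma_\beta\|s(x)\|_\beta\big)^{1/2}.$$

**Proof.** Take $\bar x$ attaining $\sigma_\beta$. Put $c:=(\bar w,\bar x,0,0)\in R^{3n+1}$ and

$$h(p):=A(\bar x-p)-c=\big(-Mp-q,\ -p,\ G(\bar x-p),\ g\cdot(p-\bar x)\big). \tag{2.4}$$

The second identity in (2.1) gives $-g\cdot(x-\bar x)\le(\bar x,\bar w)\cdot s(x)\le\sigma_\beta\|s(x)\|_\beta$. The first then gives

$$g\cdot(x-\bar x)\le f(x),\qquad \|G(x-\bar x)\|_2^2\le f(x)+\sigma_\beta\|s(x)\|_\beta. \tag{2.5}$$

Thus $\rho$ is well defined, and by the Cauchy–Schwarz inequality

$$\mu\cdot h(x)\le\rho\,\|\mu\|_2\qquad\text{for all }\mu\in K. \tag{2.6}$$

Let $y$ minimize the continuously differentiable function $\frac12\|r\|_2^2$ over the cube $\{p\mid\|p-x\|_\infty\le\tau_2\rho\}$. We show that $r(y)=0$. Write

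$$(u,v,\xi):=r(y),\qquad \lambda:=\big(u,\ v,\ 2\xi G(\bar x-y),\ \xi\big)\in K.$$

Since $\nabla f(y)=g+2G^2(y-\bar x)$, the negative gradient of $\frac12\|r\|_2^2$ at $y$ is

$$a:=M^Tu+v-\xi\nabla f(y)=A^T\lambda .$$

By minimality, $y_i=x_i+\tau_2\rho$ if $a_i>0$, and $y_i=x_i-\tau_2\rho$ if $a_i<0$. Hence $a\cdot(y-x)=\tau_2\rho\|a\|_1$. Also, by (2.4) and (2.1),

$$\lambda\cdot h(y)=\|u\|_2^2+\|v\|_2^2+\xi f(y)+\xi\|G(y-\bar x)\|_2^2\ \ge\ \|r(y)\|_2^2 .$$

Each $c_i\lambda_i$ is nonnegative, so Lemma 2.1 provides a $\mu\in K$, basic for $A$, with $A^T\mu=a$ and $c\cdot\mu\le c\cdot\lambda$. Using (2.4), (2.6) and (2.3) in turn, we obtain

$$\|r(y)\|_2^2\ \le\ \lambda\cdot h(y)\ \le\ \mu\cdot h(y)\ =\ \mu\cdot h(x)-a\cdot(y-x)\ \le\ \rho\big(\|\mu\|_2-\tau_2\|a\|_1\big)\ \le\ 0 .\qquad\square$$

The number $\rho$ entered the minimization argument only through (2.6). It can therefore be replaced by any nonnegative number for which (2.6) holds.

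**Corollary 2.3** (A smaller residual function). *Let $M$ be positive semidefinite and $S\neq\emptyset$. Theorem 2.2 remains true with $\rho$ replaced by*

$$\rho_0:=\Big(\|s(x)\|_2^2+\max\big\{(f(x)_+)^2,\ f(x)+\sigma_\beta\|s(x)\|_\beta\big\}\Big)^{1/2}\le\rho .$$

*In particular, for every $x\in S$ there is a $y\in\bar S$ with*

$$\|x-y\|_\infty\le\tau_2\max\{f(x),\,f(x)^{1/2}\}. \tag{2.7}$$

**Proof.** With $\bar x$ as in the preceding proof, $t:=g\cdot(x-\bar x)$ lies in the interval $[-\sigma_\beta\|s(x)\|_\beta,\ f(x)]$. For $\mu\in K$, (2.1) and the Cauchy–Schwarz inequality give

$$\mu\cdot h(x)\le\|\mu\|_2\big(\|s(x)\|_2^2+f(x)-t+(t_+)^2\big)^{1/2}.$$

The expression under the root is convex in $t$, and the larger of its values at the two endpoints is $\rho_0^2$. So (2.6) holds with $\rho_0$. Bounding the maximum by the sum of its two nonnegative entries shows that $\rho_0\le\rho$. For $x\in S$ we have $s(x)=0$ and $f(x)\ge0$, which gives (2.7). □

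The corresponding bound in [11, Corollary 2.8] has the sum $f(x)+f(x)^{1/2}$ in place of the maximum. Both branches of (2.7) can be attained.

**Example 2.4.** Let $n=1$. For $(M,q)=(1,0)$ we have $\bar S=\{0\}$, $A=(1,1,1,0)^T$, $\tau_2=1$ and $f(x)=x^2$, so (2.7) is an equality for $0\le x\le1$. For $(M,q)=(0,1)$ we have $\bar S=\{0\}$, $A=(0,1,0,-1)^T$, $\tau_2=1$ and $f(x)=x$, so (2.7) is an equality for $x\ge1$.

**Remark 2.5.** Theorem 2.2 contains a case of Hoffman's bound, so any proof must either quote such a bound or, as ours does, do that work itself. To see this, take any real matrix $B$ and let

$$M=\begin{pmatrix}0&-B^T\\ B&0\end{pmatrix},\qquad q=0,\qquad x=(p,0).$$

Then $f\equiv0$ and $\sigma_\beta=0$. The theorem places $p$ within distance $\tau_2\|(-Bp,-p)_+\|_2$ of the cone $\{p'\mid Bp'\ge0,\ p'\ge0\}$.

**Remark 2.6.** The implication $S\ne\emptyset\Rightarrow\bar S\neq\emptyset$ for positive semidefinite $M$ needs no duality either. The following argument combines the standard devices of regularization and complementary cones [4].

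Fix $p\in S$. For $\varepsilon>0$ put $N:=M+\varepsilon I$ and $t:=\varepsilon/\|N\|_2^2$. Since $\|I-tN\|_2^2\le1-t\varepsilon$, the map $y\mapsto(y-t(Ny+q))_+$ is a contraction. Its fixed point $y$ satisfies $y\ge0$, $w:=Ny+q\ge0$ and $y\cdot w=0$. Hence

$$0\le(y-p)\cdot M(y-p)=(y-p)\cdot(w-\varepsilon y-Mp-q)\le f(p)+\varepsilon\,p\cdot y-\varepsilon\|y\|_2^2 .$$

It follows that $\|\varepsilon y\|_2^2\le2\varepsilon f(p)+\varepsilon^2\|p\|_2^2$, and so $w-My=q+\varepsilon y\to q$ as $\varepsilon\to0$.

Apply Lemma 2.1 with $B^T=(I,\,-M)$, $\lambda=(w,y)$ and $c=0$. It yields basic vectors $(w',y')\ge0$ with $w'\cdot y'=0$ and $w'-My'\to q$. Being basic, these vectors stay bounded as $\varepsilon\to0$, and any cluster point of $y'$ solves (1.1).
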